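# A Short Convergence Proof for the Inertial Stochastic Reflected Forward Backward Method

Claude

*Autonomous unpublished manuscript*

**Abstract**
Izuchukwu, Alakoya, Moutari and Zeng studied an inertial stochastic reflected-forward-backward method for finding a zero of the sum of a maximal monotone operator and a monotone $\mathcal L$-Lipschitz operator on a real separable Hilbert space. Their main theorem gives almost sure weak convergence when a zero exists, the estimates are unbiased with almost surely summable conditional variances, and the stepsize $\sigma$ and inertial parameter $\varrho$ are small enough. We give a short proof of this theorem, based on an energy that is a sum of three nonnegative terms. The only restriction on $\sigma>0$ and $\varrho\ge0$ is $2\sqrt{\varrho^2+\sigma^2\mathcal L^2}<1-\varrho$. This is weaker than the original restriction and cannot be relaxed for this class of problems. We also show that the rate $\mathcal O(\log(i)/i)$ stated by those authors for the $\epsilon$-strongly monotone case needs an additional hypothesis. We prove that rate for bounded variances, $\varrho<1/3$ and stepsizes $c/(i+1)$ with $2\epsilon c\ge1-\varrho$.

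**Keywords** Reflected-forward-backward algorithm · Stochastic optimization · Inertial method · Monotone inclusion

**Mathematics Subject Classification** 47H05 · 47N10 · 90C25 · 90C33

## 1 Introduction

Let $\mathcal V$ be a real separable Hilbert space, let $\mathcal J:\mathcal V\to2^{\mathcal V}$ be maximal monotone, and let $\mathcal K:\mathcal V\to\mathcal V$ be monotone and $\mathcal L$-Lipschitz continuous. We are concerned with the problem

$$\text{find } e\in\mathcal V \text{ such that } 0\in(\mathcal J+\mathcal K)e, \tag{1}$$

whose solution set we denote by $S$. Traffic equilibrium problems take this form, with $\mathcal J$ the normal cone to the set of feasible flows and $\mathcal K$ the route cost operator [7, Section 5].

The forward-backward algorithm [9] may fail for (1) when $\mathcal K$ is not cocoercive. Tseng's algorithm [19] overcomes this at the price of two evaluations of $\mathcal K$ per iteration. One evaluation suffices in the forward-reflected-backward algorithm of Malitsky and Tam [11],

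$$m_{i+1}=(I+\sigma\mathcal J)^{-1}(m_i-2\sigma\mathcal Km_i+\sigma\mathcal Km_{i-1}), \tag{2}$$

which converges weakly if $S\ne\emptyset$ and $\sigma\mathcal L<1/2$. One evaluation also suffices in the reflected-forward-backward algorithm

$$n_i=2m_i-m_{i-1},\qquad m_{i+1}=(I+\sigma\mathcal J)^{-1}(m_i-\sigma\mathcal Kn_i). \tag{3}$$

Algorithm (3) was introduced by Malitsky [10] for normal cones and extended by Cevher and Vũ [3] to (1), in both cases for $\sigma\mathcal L<\sqrt2-1$. Shehu [18] showed that (2) and (3) can both fail when $\sigma\mathcal L\ge1/2$. Chang, Li and Yang [4, Section 1.1] report that the range $\sigma\mathcal L<1/2$ is known for (3) when $\mathcal J$ is a normal cone, and leave it open for subdifferentials. This range is also available for accelerated modifications of (3) [2, 8].

Nguyen and Vũ [14] replaced $\mathcal Kn_i$ in (3) by an unbiased estimate. Izuchukwu, Alakoya, Moutari and Zeng [7] added inertia and proved almost sure weak convergence under a summable variance condition [7, Theorem 4.2]. Both proofs follow the pattern of [3, 10]. They track the distance from $m_i$ to a solution and control the cross terms by weighted Young inequalities. The resulting energies have five and six terms, respectively, and their nonnegativity requires a separate argument.

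In this paper we prove [7, Theorem 4.2] by working with the reflected points $n_i$ instead. These points satisfy the inertial version of (2), except that an element of $\mathcal Jn_{i+1}$ is replaced by $2p_{i+1}-p_i$, where $p_i\in\mathcal Jm_i$. This vector need not lie in $\mathcal Jn_{i+1}$. However, a one-line identity shows that it satisfies the only monotonicity inequality we need, up to a telescoping term. The energy is then nonnegative by inspection, the inertia needs no separate estimate, and there are no weights to tune.

The proof works whenever $2\sqrt{\varrho^2+\sigma^2\mathcal L^2}<1-\varrho$, and Example 5.1 shows that this condition is sharp. In particular, (3) converges weakly whenever $S\ne\emptyset$ and $\sigma\mathcal L<1/2$, which answers the question in [4]. We also examine the rate in [7, Theorem 4.4]. It is false as stated (Example 5.2), and we prove a corrected version in Section 4.2. The proof of the main theorem does not use that section.

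Several ingredients are borrowed. Comparing consecutive backward steps goes back to [10]. The form of our energy comes from the analyses of Popov [16] and of Malitsky and Tam [11]. Inertia is treated as part of a correction term in [11, 13], and monotonicity of such a term is exploited in [12]. An energy involving reflected points appears in [4] for an averaged algorithm, in which those points are themselves outputs of the resolvent. Our last step is Opial's argument [15] in the stochastic form of Combettes and Pesquet [6]. To our knowledge, the reduction of the analysis of (3) to that of (2) through identity (4) below is new.

## 2 Preliminaries

We use two standard facts about the operators in (1).

- The resolvent $R=\operatorname{Res}^{\mathcal J}_\sigma:=(I+\sigma\mathcal J)^{-1}$ is single-valued, everywhere defined and firmly nonexpansive, that is, $\|Rx-Ry\|^2\le\langle x-y,Rx-Ry\rangle$ [1, Chapter 23].
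- The sum $\mathcal J+\mathcal K$ is maximal monotone. Hence, if $x_k\rightharpoonup x$, $f_k\to0$ and $f_k\in(\mathcal J+\mathcal K)x_k$, then $x\in S$ [1, Corollaries 20.28 and 25.5, Proposition 20.38].

Conditional expectations have their usual extended meaning: $\mathbb E[X\mid\mathcal G]$ is defined if $X\ge0$ or if $\mathbb E[\|X\|\mid\mathcal G]<\infty$ almost surely (a.s.). In the latter case, $\mathbb E[\langle X,Y\rangle\mid\mathcal G]=\langle\mathbb E[X\mid\mathcal G],Y\rangle$ for every $\mathcal G$-measurable $Y$.

**Lemma 2.1** (Robbins and Siegmund [17, Theorem 1]) *Let $\{\mathcal G_i\}$ be a filtration, and let $a_i,b_i,r_i$ be $[0,\infty)$-valued $\mathcal G_i$-measurable random variables. Suppose that, a.s., $\sum_i r_i<\infty$ and $\mathbb E[a_{i+1}\mid\mathcal G_i]\le a_i-b_i+r_i$ for all $i$. Then, a.s., $\{a_i\}$ has a finite limit and $\sum_i b_i<\infty$.*

Expanding both sides shows that, for all $f,f',x,x'\in\mathcal V$,

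$$\langle 2f'-f,\,2x'-x\rangle=2\langle f',x'\rangle-\langle f,x\rangle+2\langle f'-f,\,x'-x\rangle. \tag{4}$$

Also, if $z=y+v$ and $z'=y'+v'$, then for every $e\in\mathcal V$,

$$\begin{aligned}\|z'-e\|^2-\|z-e\|^2&=\|v'\|^2-\|z-y'\|^2+2\langle z'-z,y'-e\rangle\\&\le\|v'\|^2+\|v\|^2-\tfrac12\|y'-y\|^2+2\langle z'-z,y'-e\rangle.\end{aligned} \tag{5}$$

The equality follows by expanding both squares about $y'$. The inequality is $\|y'-y\|^2\le2\|z-y'\|^2+2\|v\|^2$.

## 3 The Algorithm

The setting and the algorithm are those of [7].

**Assumption 3.1**

(a) $\mathcal J$ is maximal monotone.

(b) $\mathcal K$ is monotone and $\mathcal L$-Lipschitz continuous on $\mathcal V$.

(c) $S\ne\emptyset$.

**Algorithm 3.2** Fix $\sigma>0$, $\varrho\in[0,1)$ and $m_0,m_1\in\mathcal V$. For $i\ge1$, let $\mathcal F_i$ be the $\sigma$-algebra generated by $m_0,\dots,m_i$, and set

$$\begin{cases}w_i=m_i+\varrho(m_i-m_{i-1}),\\ n_i=2m_i-m_{i-1},\\ \text{choose } q_i \text{ with } \mathbb E[q_i\mid\mathcal F_i]=\mathcal Kn_i \text{ a.s.},\\ m_{i+1}=\operatorname{Res}^{\mathcal J}_\sigma(w_i-\sigma q_i).\end{cases}$$

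**Remark 3.1** Since the resolvent need not be injective, $q_i$ need not be $\mathcal F_{i+1}$-measurable. We do not assume that it is. The first step in the proof of Theorem 4.2 deals with this point.

## 4 Convergence Analysis

We write $\xi_i:=q_i-\mathcal Kn_i$ for the noise. The backward step says that

$$m_{i+1}-m_i-\varrho(m_i-m_{i-1})=-\sigma(p_{i+1}+q_i),\qquad\text{where } p_{i+1}\in\mathcal Jm_{i+1}. \tag{6}$$

### 4.1 Weak Convergence

Put $\lambda:=\sigma/(1-\varrho)$ and, for $i\ge2$,

$$v_i:=\frac{\varrho(n_i-n_{i-1})-\sigma(q_i-q_{i-1})}{1-\varrho},\qquad z_i:=n_i+v_i.$$

**Lemma 4.1** *Suppose that Assumption 3.1 holds. For $e\in S$ and $i\ge2$, define*

$$h_i:=\langle p_i+\mathcal Ke,\,m_i-e\rangle,\qquad a_i:=\|z_i-e\|^2+\|v_i\|^2+2\lambda h_i.$$

*Then $h_i\ge0$ and*

$$a_{i+1}\le a_i+2\|v_{i+1}\|^2-\tfrac12\|n_{i+1}-n_i\|^2-2\lambda h_{i+1}-2\lambda\langle\xi_{i+1},n_{i+1}-e\rangle. \tag{7}$$

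*Proof* We have $h_i\ge0$ because $\mathcal J$ is monotone and $-\mathcal Ke\in\mathcal Je$. Subtracting (6) at index $i-1$ from twice (6) at index $i$ gives

$$n_{i+1}-n_i-\varrho(n_i-n_{i-1})=-\sigma(2p_{i+1}-p_i+2q_i-q_{i-1}).$$

Since $(1-\varrho)z_i=n_i-\varrho n_{i-1}-\sigma(q_i-q_{i-1})$, this can be rewritten as

$$z_{i+1}-z_i=-\lambda(2p_{i+1}-p_i+q_{i+1}).$$

Apply (4) with $f=p_i+\mathcal Ke$, $x=m_i-e$, and $f',x'$ the same vectors at index $i+1$. The last term of (4) is nonnegative by the monotonicity of $\mathcal J$, so

$$\langle 2p_{i+1}-p_i+\mathcal Ke,\,n_{i+1}-e\rangle\ge2h_{i+1}-h_i.$$

The monotonicity of $\mathcal K$ gives $\langle q_{i+1}-\mathcal Ke,n_{i+1}-e\rangle\ge\langle\xi_{i+1},n_{i+1}-e\rangle$. Adding these two inequalities, we obtain

$$\langle z_{i+1}-z_i,\,n_{i+1}-e\rangle\le-\lambda\big(2h_{i+1}-h_i+\langle\xi_{i+1},n_{i+1}-e\rangle\big).$$

Insert this in (5), with $(y,v)=(n_i,v_i)$ and $(y',v')=(n_{i+1},v_{i+1})$. Adding $\|v_{i+1}\|^2+2\lambda h_{i+1}$ to both sides gives (7). □

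**Assumption 4.1**

(a) $\displaystyle\kappa:=\frac{\sqrt{\varrho^2+\sigma^2\mathcal L^2}}{1-\varrho}<\frac12$.

(b) $\sum_{i\ge1}\mathbb E[\|\xi_i\|^2\mid\mathcal F_i]<\infty$ a.s.

**Theorem 4.2** *Under Assumptions 3.1 and 4.1, the sequence $\{m_i\}$ generated by Algorithm 3.2 converges weakly a.s. to an $S$-valued random variable.*

*Proof* **Step 1: we may assume that $q_i$ is $\mathcal F_{i+1}$-measurable.** Let $\bar q_i:=\mathbb E[q_i\mid\mathcal F_{i+1}]$ and $\bar m_{i+1}:=\operatorname{Res}^{\mathcal J}_\sigma(w_i-\sigma\bar q_i)$. By firm nonexpansiveness,

$$\|m_{i+1}-\bar m_{i+1}\|^2\le\sigma\langle\bar q_i-q_i,\,m_{i+1}-\bar m_{i+1}\rangle.$$

Since $m_{i+1}-\bar m_{i+1}$ is $\mathcal F_{i+1}$-measurable, conditioning on $\mathcal F_{i+1}$ gives $\bar m_{i+1}=m_{i+1}$ a.s. So replacing $q_i$ by $\bar q_i$ does not change the iterates. It preserves unbiasedness by the tower property and Assumption 4.1(b) by Jensen's inequality. We make this replacement. Lemma 2.1, applied to the partial sums $\sum_{j<i}\|\xi_j\|^2$ with $\mathcal G_i=\mathcal F_i$, now shows that $\sum_i\|\xi_i\|^2<\infty$ a.s.

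**Step 2: the energy converges.** Since $\mathcal K$ is monotone and Lipschitz continuous,

$$\|\varrho(x-y)-\sigma(\mathcal Kx-\mathcal Ky)\|^2\le(\varrho^2+\sigma^2\mathcal L^2)\|x-y\|^2\qquad\forall x,y\in\mathcal V.$$

Hence $\|v_{i+1}\|\le\kappa\|n_{i+1}-n_i\|+\lambda\|\xi_{i+1}-\xi_i\|$. Put $\delta:=\frac12-\kappa>0$. The Cauchy–Schwarz inequality $(\kappa s+t)^2\le(\kappa+\delta)(\kappa s^2+t^2/\delta)$ gives

$$2\|v_{i+1}\|^2\le\kappa\|n_{i+1}-n_i\|^2+\frac{2\lambda^2}{\delta}\big(\|\xi_i\|^2+\|\xi_{i+1}\|^2\big). \tag{8}$$

Fix $e\in S$. The variables $a_i$, $h_{i+1}$, $n_i$, $n_{i+1}$ and $\xi_i$ are $\mathcal F_{i+1}$-measurable, and $\mathbb E[\xi_{i+1}\mid\mathcal F_{i+1}]=0$. Thus (7) and (8) yield

$$\mathbb E[a_{i+1}\mid\mathcal F_{i+1}]\le a_i-\delta\|n_{i+1}-n_i\|^2-2\lambda h_{i+1}+\frac{2\lambda^2}{\delta}\big(\|\xi_i\|^2+\mathbb E[\|\xi_{i+1}\|^2\mid\mathcal F_{i+1}]\big).$$

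The last term is a.s. summable. By Lemma 2.1 with $\mathcal G_i=\mathcal F_{i+1}$, almost surely,

$$\{a_i\}\text{ converges},\qquad h_i\to0,\qquad n_{i+1}-n_i\to0,\qquad \xi_i\to0. \tag{9}$$

**Step 3: the iterates converge.** Let $D$ be a countable dense subset of $S$. Outside a single null set, (9) holds for all $e\in D$. Fix an outcome outside this set.

By (8), $v_i\to0$. Also,

$$\|m_{i+1}-m_i\|\le\tfrac12\|m_i-m_{i-1}\|+\tfrac12\|n_{i+1}-n_i\|,$$

so $m_{i+1}-m_i\to0$, and therefore $z_i-m_i\to0$. It follows from (9) that $\|m_i-e\|$ converges for every $e\in D$. In particular, $\{m_i\}$ is bounded. By (6),

$$(\mathcal J+\mathcal K)m_{i+1}\ni p_{i+1}+\mathcal Km_{i+1}=\frac{w_i-m_{i+1}}{\sigma}+(\mathcal Km_{i+1}-\mathcal Kn_i)-\xi_i\to0.$$

Hence every weak sequential cluster point of $\{m_i\}$ belongs to $S$.

Let $x$ and $x'$ be two such points. For $e,e'\in D$, the sequence $\|m_i-e'\|^2-\|m_i-e\|^2$ converges, and hence so does $\langle m_i,e-e'\rangle$. Thus $\langle x-x',e-e'\rangle=0$. Letting $e\to x$ and $e'\to x'$ gives $x=x'$, so $\{m_i\}$ converges weakly to a point of $S$.

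Finally, define the limit to be a fixed point of the set $S$ on the exceptional null set. It is measurable, because its coordinates in a countable orthonormal basis are measurable. □

**Remark 4.1** Theorem 4.2 contains [7, Theorem 4.2]. Assumptions 3.1 and 4.1(b) are the same as there. One of the parameter conditions in [7, Assumption 4.1(a)] is $6\varrho+(1+\sqrt2)\sigma\mathcal L<1$, and this alone gives

$$2\sqrt{\varrho^2+\sigma^2\mathcal L^2}\le2\varrho+2\sigma\mathcal L<1-\varrho.$$

### 4.2 Rate of Convergence

We now use decreasing stepsizes, so that (6) holds with $\sigma_i$ in place of $\sigma$.

**Assumption 4.3**

(a) Assumption 3.1 holds, and $\mathcal J$ is $\epsilon$-strongly monotone for some $\epsilon>0$.

(b) $0\le\varrho<1/3$, and step $i$ of Algorithm 3.2 uses $\sigma_i=c/(i+1)$ for some $c>0$.

(c) $\sup_i\mathbb E\|\xi_i\|^2<\infty$.

**Theorem 4.4** *Suppose that Assumption 4.3 holds. Let $e$ be the unique solution of (1), and put $\gamma:=2\epsilon c/(1-\varrho)$. Then*

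$$\mathbb E\|m_i-e\|^2=\begin{cases}\mathcal O(1/i)&\text{if }\gamma>1,\\ \mathcal O(\log(i)/i)&\text{if }\gamma=1,\\ \mathcal O(i^{-\gamma})&\text{if }\gamma<1.\end{cases}$$

*Proof* Put $u_i:=m_i-m_{i-1}$, $\lambda_i:=\sigma_i/(1-\varrho)$, $\mu:=\varrho/(1-\varrho)<\frac12$, $\eta:=\frac14-\mu^2>0$ and

$$G_i:=\|m_i+\mu u_i-e\|^2+\tfrac14\|u_i\|^2.$$

Apply (5) with $(y,v)=(m_i,\mu u_i)$ and $(y',v')=(m_{i+1},\mu u_{i+1})$. By (6), $z'-z=-\lambda_i(p_{i+1}+q_i)$, so

$$G_{i+1}\le G_i-\eta\big(\|u_i\|^2+\|u_{i+1}\|^2\big)-2\lambda_i\langle p_{i+1}+q_i,\,m_{i+1}-e\rangle. \tag{10}$$

Both $\|u_i\|$ and $\|m_i-e\|$ are at most $2\sqrt{G_i}$. Expanding $G_i$ therefore gives $\|m_i-e\|^2\ge G_i-3\sqrt{G_i}\,\|u_i\|$. Now write

$$p_{i+1}+q_i=(p_{i+1}+\mathcal Km_{i+1})+(\mathcal Kn_i-\mathcal Km_{i+1})+\xi_i.$$

Since $\mathcal J+\mathcal K$ is $\epsilon$-strongly monotone and $n_i-m_{i+1}=u_i-u_{i+1}$, we obtain

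$$\begin{aligned}\langle p_{i+1}+q_i,\,m_{i+1}-e\rangle\ge{}&\epsilon G_{i+1}+\langle\xi_i,m_i-e\rangle\\&-\big((3\epsilon+2\mathcal L)\sqrt{G_{i+1}}+\|\xi_i\|\big)\big(\|u_i\|+\|u_{i+1}\|\big).\end{aligned}$$

Insert this in (10), and use Young's inequality to absorb $\|u_i\|$ and $\|u_{i+1}\|$ into the term containing $\eta$. For a constant $C$ depending only on $\epsilon,\mathcal L,\varrho$, this gives

$$(1+2\epsilon\lambda_i-C\lambda_i^2)G_{i+1}\le G_i-2\lambda_i\langle\xi_i,m_i-e\rangle+C\lambda_i^2\|\xi_i\|^2.$$

Each $m_i$ is square integrable, by induction and the nonexpansiveness of the resolvent. Taking expectations, we find constants $C_1,C_2$ such that

$$t_{i+1}\,\mathbb EG_{i+1}\le\mathbb EG_i+\frac{C_2}{(i+1)^2},\qquad t_k:=1+\frac\gamma k-\frac{C_1}{k^2}.$$

We solve this recursion in the standard way (compare [5]). Choose $i_0\ge1$ such that $t_k>0$ for $k>i_0$, and put $\Pi_i:=\prod_{k=i_0+1}^it_k$. Since $\log t_k=\gamma/k+\mathcal O(k^{-2})$, the ratio $\Pi_i/i^\gamma$ stays between two positive constants. Multiplying the recursion by $\Pi_i$ and summing yields

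$$\mathbb EG_i=\mathcal O\Big(i^{-\gamma}\sum_{k=1}^ik^{\gamma-2}\Big).$$

The three estimates follow from $\|m_i-e\|^2\le4G_i$. □

**Remark 4.2** The hypotheses of [7, Theorem 4.4] imply Assumption 4.3 with $c=1/(2(1+\sqrt2)\mathcal L)$. The rate stated there therefore holds if, in addition, $\epsilon\ge(1+\sqrt2)(1-\varrho)\mathcal L$. The case $\varrho=0$, $\gamma=1$ of Theorem 4.4 is due to Nguyen and Vũ [14].

## 5 Examples

Both examples use exact evaluations $q_i=\mathcal Kn_i$.

**Example 5.1 (Assumption 4.1(a) is sharp)** Let $\varrho\in[0,1)$ and $\sigma,\mathcal L>0$ satisfy $r:=\sqrt{\varrho^2+\sigma^2\mathcal L^2}\ge(1-\varrho)/2$. Identify $\mathcal V=\mathbb R^2$ with $\mathbb C$, and write $\iota$ for the imaginary unit. Put

$$\zeta:=\frac{\varrho+\iota\sigma\mathcal L}{r}=\cos\theta+\iota\sin\theta,\qquad \alpha:=-(1-\zeta)(1-\varrho\zeta)-\iota\sigma\mathcal L\,\zeta(2-\zeta),$$

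and define $\mathcal Kx:=\iota\mathcal Lx$ and $\mathcal Jx:=\alpha x/\sigma$. Then

$$\operatorname{Re}\alpha=(1-\cos\theta)(2\varrho\cos\theta+2\sigma\mathcal L\sin\theta-1+\varrho)=(1-\cos\theta)(2r-1+\varrho)\ge0.$$

Thus Assumption 3.1 holds, with $0\in S$. The sequence $m_i=\zeta^{-i}$ satisfies

$$m_{i+1}-w_i=(1-\zeta)(1-\varrho\zeta)m_{i+1},\qquad n_i=\zeta(2-\zeta)m_{i+1}.$$

By the choice of $\alpha$, it satisfies (6) and is therefore generated by Algorithm 3.2. It does not converge, since $|\zeta|=1$ and $\zeta\ne1$. For $\varrho=0$ and $\sigma\mathcal L=1/2$, this is Shehu's example [18].

**Example 5.2 (The rate depends on $\gamma$)** Let $\mathcal V=\mathbb R^2$, $\mathcal J=\epsilon I$, $\mathcal K(s,t)=(0,\mathcal Lt)$, $\varrho=0$, $\sigma_i=c/(i+1)$ and $m_0=m_1=(1,0)$. The solution is $0$. The iterates stay on the first axis, and

$$\|m_i\|^2=\prod_{k=2}^i\Big(1+\frac{\epsilon c}{k}\Big)^{-2}.$$

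This lies between two positive multiples of $i^{-2\epsilon c}=i^{-\gamma}$.

Now take $\epsilon=\mathcal L=1$ and $c=1/(2(1+\sqrt2))$. All conditions of [7, Assumption 4.3] hold. In particular, the three upper bounds on $\varrho$ in its part (e) are positive, because $(1+\sqrt2)\sigma_i\mathcal L=1/(2(i+1))$. Yet $\gamma=\sqrt2-1<1$, so $\|m_i\|^2$ is not $\mathcal O(\log(i)/i)$. Hence [7, Theorem 4.4] is false without an additional hypothesis.

## 6 Conclusion

Once the inertial stochastic reflected-forward-backward method is written for its reflected points, the main theorem of [7] follows from the elementary relations (4) and (5) and the standard arguments of Robbins–Siegmund and Opial. With the same hypotheses on the operators and the noise, this proof covers the sharp constant-parameter region $2\sqrt{\varrho^2+\sigma^2\mathcal L^2}<1-\varrho$. Inequality (5) also yields a corrected rate in the strongly monotone case, for $\varrho<1/3$, bounded variances and stepsizes $c/(i+1)$.
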